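\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\Sp{\mathbb S}
\def\T{\mathcal T}
\def\ox{\bar x}
\def\hd{\widehat d}
\def\hN{\widehat N}
\def\dn{\downarrow}
\def\emp{\emptyset}
\def\h{\hfill\square}
\def\co{\operatorname{co}}
\def\cl{\operatorname{cl}}
\def\bd{\operatorname{bd}}
\def\inte{\operatorname{int}}
\def\cco{\operatorname{cl}^*\!\operatorname{co}}

\begin{document}
\begin{center}
{\large\bf Subgradients of Signed Minimal Time and Signed Distance Functions\\ in Infinite Dimensions}
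\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The subdifferential of the signed distance function to a convex set in $\R^n$ is given by a formula of Luo, Wang, and Lukens. Cuong, Mordukhovich, Nam, and Wells reproved this formula and showed that it fails in Hilbert spaces. We calculate the generalized gradient of the signed minimal time function at every point of a locally convex topological vector (LCTV) space, for every convex target and for dynamics that may be nonsymmetric and unbounded. For convex sets with interior points in an arbitrary Banach space, we then prove that the finite-dimensional boundary formula remains true outside a $\sigma$-porous subset of the boundary. A boundary formula for nonconvex closed targets is shown to hold precisely in Asplund spaces. Finally, we describe all the sets that occur as subdifferentials of convex signed distance functions at interior and boundary points in separable infinite-dimensional Banach spaces.}

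\section{Introduction}\label{intro}

The {\em signed distance function} $\hd(x;\Omega):=d(x;\Omega)-d(x;\Omega^c)$ was brought into nonsmooth optimization by Hiriart-Urruty \cite{hu}. Cuong, Mordukhovich, Nam, and Wells \cite{cmnw} replaced the unit ball in this construction by a convex neighborhood $F$ of the origin in an LCTV space and thus defined the {\em signed minimal time function} $\Delta^F_\Omega$. The principal subdifferential result of their paper, \cite[Theorem~6.3]{cmnw}, was first obtained by Luo, Wang, and Lukens \cite[Theorem~3.8]{lwl}. For a closed convex set $\emp\ne\Omega\ne\R^n$ and the Euclidean norm, it says that
\begin{equation}\label{old}
\partial\hd(\ox;\Omega)=\begin{cases}
\big(\ox-\co Q_\Omega(\ox)\big)/\hd(\ox;\Omega)&\mbox{if }\ox\notin\bd(\Omega),\\
\co\big(\Sp\cap N(\ox;\Omega)\big)&\mbox{if }\ox\in\bd(\Omega).
\end{cases}
\end{equation}
Here $Q_\Omega(\ox)$ is the set of boundary points nearest to $\ox$, $N(\ox;\Omega)$ is the normal cone, and $\Sp$ is the unit sphere. A set with empty interior in $\ell_2$ violating the boundary formula is given in \cite[Example~6.4]{cmnw}. For $\Delta^F_\Omega$ with symmetric $F$, the same paper reduces the boundary case to the subdifferential of an auxiliary function and deduces the upper estimate $\partial\Delta^F_\Omega(\ox)\subset N(\ox;\Omega)\cap F^\circ$.

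For nonconvex sets, the generalized gradient of $\hd$ has been studied mainly in connection with the epi-Lipschitzian property; see Cornet and Czarnecki \cite{cc} in $\R^n$, and \cite{cg,ct} in Banach and normed spaces. Formulas involving limits of normals are well known for the {\em unsigned} distance and minimal time functions \cite{bg,m-book,mn}. They do not cover boundary points of the signed functions, where the two sides of the boundary must be combined.

In this paper we remove the three restrictions in \eqref{old}: the finite dimension, the Euclidean norm, and, in the boundary formula, the convexity of $\Omega$. We also determine how much of the original formula survives in infinite dimensions. The main results are the following.
\begin{enumerate}
\item[\bf(a)] Theorem~\ref{main} is an exact formula at every point in the full setting of \cite{cmnw}: any LCTV space, any convex target, and any dynamics. In Banach spaces it can be written with normals at nearby points (Theorem~\ref{banach}), and this version reduces to \eqref{old} in $\R^n$.
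\item[\bf(b)] If $\Omega$ is a closed convex set with nonempty interior in {\em any} Banach space, then
$$
\partial\hd(\ox;\Omega)=\Sp\cap N(\ox;\Omega)
$$
at all boundary points outside a $\sigma$-porous subset of $\bd(\Omega)$. Theorem~\ref{generic} proves this, together with its counterpart for all bounded dynamics. Every infinite-dimensional Banach space contains such a set with exceptional points (Corollary~\ref{findim}).
\item[\bf(c)] Theorem~\ref{asplund} gives an exact boundary formula for arbitrary closed targets and bounded dynamics, and shows that its validity characterizes Asplund spaces.
\item[\bf(d)] Theorem~\ref{inverse} lists all the sets that occur as $\partial\hd(\ox;\Omega)$ with $\ox\in\Omega$ in separable infinite-dimensional Banach spaces.
\end{enumerate}
Without symmetry of $F$, the function $\Delta^F_\Omega$ need not be convex even for convex $\Omega$: it equals $\min\{x,x/2\}$ when $\Omega=(-\infty,0]$ and $F=[-2,1]$. We therefore work with the Clarke generalized gradient, which is the usual subdifferential in the convex case.

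Section~\ref{sec:pre} collects the basic constructions and proves a lemma on level sets. Section~\ref{sec:lctv} treats convex targets in LCTV spaces, and Section~\ref{sec:ban} treats them in Banach spaces. Nonconvex targets are the subject of Section~\ref{sec:non}. Section~\ref{sec:dist} contains the realization theorem and the examples showing sharpness, and Section~\ref{sec:concl} mentions what remains open.

Unless stated otherwise, $X$ is a real Hausdorff LCTV space with dual $X^*$, the set $F\subset X$ is convex with $0\in\inte(F)$, and $\Omega$ is {\em proper}, i.e., $\emp\ne\Omega\ne X$. We write $\sigma_A$ for the support function of $A$ and $\cl^*$ for the weak$^*$ closure. In a normed space, $\B$ and $\B^*$ are the closed unit balls of $X$ and $X^*$, and $\Sp$ is the unit sphere of $X^*$.

\section{Generalized Gradients and Level Sets}\label{sec:pre}

This section fixes the objects under study and shows that a nowhere dense level set can be ignored when estimating generalized directional derivatives.

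Let $\rho(x):=\inf\{t>0\;|\;x\in tF\}$ be the Minkowski gauge of $F$, and let $p(x):=\max\{\rho(x),\rho(-x)\}$, which is a continuous seminorm. The {\em minimal time function} of a nonempty set $\Theta$ and the {\em signed minimal time function} of $\Omega$ are
$$
\T_\Theta(x):=\inf_{w\in\Theta}\rho(w-x)\quad\mbox{and}\quad\Delta(x)=\Delta^F_\Omega(x):=\T_\Omega(x)-\T_{\Omega^c}(x).
$$
Continuity and subadditivity of $\rho$ give $\T_\Theta=\T_{\overline\Theta}$ and
\begin{equation}\label{lip}
|\Delta(x)-\Delta(y)|\le 2p(x-y)\;\mbox{ for all }\;x,y\in X.
\end{equation}
We also have $\max\{\Delta,0\}=\T_\Omega$ and $\max\{-\Delta,0\}=\T_{\Omega^c}$. The dynamics determines two dual spheres
$$
S^+:=\big\{x^*\in X^*\;\big|\;\sigma_F(-x^*)=1\big\},\qquad S^-:=\big\{x^*\in X^*\;\big|\;\sigma_F(x^*)=1\big\}.
$$
Note that $\la x^*,x\ra\le\rho(\mp x)$ for $x^*\in S^\pm$. Hence both spheres lie in the weak$^*$ compact set $\{x^*\;|\;x^*\le p\}$.

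Let $f\colon X\to\R$ be Lipschitz continuous with respect to a continuous seminorm. Its {\em generalized directional derivative} and {\em generalized gradient} at $\ox$ are
$$
f^\circ(\ox;v):=\limsup_{x\to\ox,\;t\dn 0}\frac{f(x+tv)-f(x)}{t},\qquad\partial_Cf(\ox):=\big\{x^*\in X^*\;\big|\;x^*\le f^\circ(\ox;\cdot)\big\}.
$$
We use the following standard facts \cite{clarke,leb}. The set $\partial_Cf(\ox)$ is nonempty, convex, and weak$^*$ compact, with support function $f^\circ(\ox;\cdot)$. The function $f^\circ(\cdot;v)$ is upper semicontinuous, and $\partial_C(-f)=-\partial_Cf$. If $f$ is convex, then $\partial_Cf=\partial f$. Finally, denote the upper Dini derivative by $D^+f(x;v):=\limsup_{t\dn0}(f(x+tv)-f(x))/t$.

\begin{Lemma}\label{level} Let $f$ be as above, let $Z:=f^{-1}(0)$, and let $U$ be open and convex. Suppose that $v\in X$ and $\alpha\in\R$ satisfy $D^+f(x;v)\le\alpha$ for all $x\in U\setminus Z$. If either $\alpha\ge0$ or $U\cap\inte(Z)=\emp$, then $f^\circ(x;v)\le\alpha$ for all $x\in U$.
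\end{Lemma}
{\bf Proof.} It is enough to show that
\begin{equation}\label{mv}
f(x+tv)-f(x)\le\alpha t\;\mbox{ whenever }\;t>0\;\mbox{ and }\;x,\,x+tv\in U.
\end{equation}
By the mean value inequality for Dini derivatives, \eqref{mv} holds for every segment whose relative interior misses $Z$. So suppose that $\ph(s):=f(x+sv)$ has zeros in $[0,t]$, and let $a\le b$ be the first and the last of them. Applying \eqref{mv} on $[0,a]$ and $[b,t]$ gives $\ph(t)-\ph(0)\le\alpha(a+t-b)$. This suffices if $\alpha\ge0$ or $a=b$.

It remains to exclude the case where $\alpha<0$ and $a<b$. In this case $\ph=0$ on $[a,b]$, since a component $(a',b')$ of $\{s\in[a,b]\;|\;\ph(s)\ne0\}$ would give $0\le\alpha(b'-a')$. Put $\tau:=(b-a)/2$ and $z:=x+(a+\tau)v$. As $z\notin\inte(Z)$, every neighborhood of $z$ contains a point $y$ with $f(y)\ne0$ and $y\pm\tau v\in U$.

If $f(y)<0$, then $s\mapsto f(y+sv)$ has no zero in $[0,\tau]$, because its first zero $s_0$ would satisfy $-f(y)\le\alpha s_0<0$. Hence $f(y+\tau v)\le-|\alpha|\tau$. If $f(y)>0$, the same argument for $s\mapsto f(y-sv)$ yields $f(y-\tau v)\ge|\alpha|\tau$. For $y$ close to $z$, both estimates contradict $f(z\pm\tau v)=0$. $\h$

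\section{Subgradients of Signed Minimal Time Functions in LCTV Spaces}\label{sec:lctv}

In this section $\Omega$ is any proper convex set. We assume neither that $\Omega$ is closed nor that $F$ is bounded or symmetric. In particular, the set $Z:=\{x\;|\;\Delta(x)=0\}$ may have interior points. Define
$$
\ell(x^*,x):=\la x^*,x\ra-\sigma_\Omega(x^*)\in[-\infty,\infty).
$$
Put $S(x):=S^+$ if $\Delta(x)>0$ and $S(x):=S^-$ if $\Delta(x)<0$. When $F$ is symmetric, put $S(x):=S^+=S^-$ for all $x$. We begin with the gauge version of the classical dual formulas for the distances to a convex set and to its complement; cf.\ \cite{briec,hu}.

\begin{Proposition}\label{dual} We have $\ell(x^*,x)\le\T_\Omega(x)$ for all $x^*\in S^+$ and $x\in X$. Moreover,
\begin{equation}\label{dual1}
\Delta(x)=\sup\big\{\ell(x^*,x)\;\big|\;x^*\in S(x)\big\}\;\mbox{ for all }\;x\notin Z.
\end{equation}
\end{Proposition}
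{\bf Proof.} The first claim follows from $\ell(x^*,x)\le\la x^*,x-w\ra\le\rho(w-x)$ for $w\in\Omega$. Let $r:=\Delta(x)>0$. Separating $\Omega$ from the open convex set $x+\{\rho<r\}$ gives $x^*\ne0$ with $\sigma_\Omega(x^*)\le\la x^*,x\ra-r\sigma_F(-x^*)$. Thus $0<\sigma_F(-x^*)<\infty$, and after scaling we get $x^*\in S^+$ and $\ell(x^*,x)\ge r$.

Now let $r:=-\Delta(x)>0$. Then $x+\{\rho<r\}\subset\Omega$, so $\inte(\Omega)\ne\emp$ and
$$
\sigma_\Omega(x^*)\ge\la x^*,x\ra+r\sigma_F(x^*)\;\mbox{ for all }\;x^*\in X^*.
$$
Hence $\ell(\cdot,x)\le-r$ on $S^-$. Given $\ve>0$, take $u\notin\Omega$ with $\rho(u-x)<r+\ve$. By separation there is $x^*\ne0$ with $\sigma_\Omega(x^*)\le\la x^*,u\ra$. The displayed inequality shows that $\sigma_F(x^*)<\infty$, so we may assume that $x^*\in S^-$. Then $\ell(x^*,x)\ge-\la x^*,u-x\ra>-r-\ve$. $\h$

\medskip
The next construction selects the functionals that realize \eqref{dual1} up to a small {\em relative} error. For $\ve>0$, let
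$$
A_\ve(x):=\begin{cases}
\big\{x^*\in S(x)\;\big|\;\ell(x^*,x)\ge\Delta(x)-\ve|\Delta(x)|\big\}&\mbox{if }x\notin Z,\\
\{0\}&\mbox{if }x\in\inte(Z),\\
\emp&\mbox{if }x\in\bd(Z).
\end{cases}
$$
With $U$ running over the neighborhoods of $\ox$, define
\begin{equation}\label{L}
L(\ox):=\bigcap_{\ve>0,\;U}\cl^*\bigcup_{x\in U}A_\ve(x).
\end{equation}

\begin{Theorem}\label{main} Let $X$ be an LCTV space, let $F$ be convex with $0\in\inte(F)$, and let $\Omega$ be proper and convex. Then
$$
\partial_C\Delta^F_\Omega(\ox)=\cco L(\ox)\;\mbox{ for every }\;\ox\in X.
$$
\end{Theorem}
{\bf Proof.} Fix $v\in X$. We show in two steps that $\Delta^\circ(\ox;v)=\sup\{\la x^*,v\ra\;|\;x^*\in L(\ox)\}$.

{\bf Step~1:} {\em the inequality $\ge$.} Let $\alpha>\Delta^\circ(\ox;v)$. Choose $\tau>0$ and a neighborhood $V$ of $\ox$ such that
$$
|\Delta(x)|\le|\Delta(\ox)|+1\;\mbox{ and }\;\Delta(x+tv)-\Delta(x)\le\alpha t\;\mbox{ for all }\;x\in V,\;t\in(0,\tau].
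$$
Fix $\kappa>0$ with $2\kappa p(v)<1$ and $\kappa(|\Delta(\ox)|+1)\le\tau$. Take $x\in V\setminus Z$ and $x^*\in A_\ve(x)$, and put $t:=\kappa|\Delta(x)|$. By \eqref{lip}, the numbers $\Delta(x+tv)$ and $\Delta(x)$ have the same sign. Thus \eqref{dual1} gives
$$
\alpha t\ge\Delta(x+tv)-\Delta(x)\ge\ell(x^*,x+tv)-\Delta(x)\ge t\la x^*,v\ra-\ve|\Delta(x)|,
$$
that is, $\la x^*,v\ra\le\alpha+\ve/\kappa$. The latter estimate also holds for $x\in V\cap\inte(Z)$, since then $x^*=0$ and $\alpha\ge0$. As $\kappa$ does not depend on $\ve$, we get $\la x^*,v\ra\le\alpha$ on $L(\ox)$.

{\bf Step~2:} {\em the inequality $\le$.} Let $\alpha\in\R$ satisfy $\la x^*,v\ra<\alpha$ for all $x^*\in L(\ox)$. The sets intersected in \eqref{L} are weak$^*$ compact and directed downward. Hence there are $\ve>0$ and an open convex neighborhood $U$ of $\ox$ such that
$$
\la x^*,v\ra<\alpha\;\mbox{ for all }\;x\in U\;\mbox{ and }\;x^*\in A_\ve(x).
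$$
In particular, $\alpha>0$ if $U$ meets $\inte(Z)$. Let $x\in U\setminus Z$. For small $t>0$, formula \eqref{dual1} provides $x_t^*\in S(x)$ with $\ell(x_t^*,x+tv)\ge\Delta(x+tv)-t^2$. Then $\ell(x_t^*,x)\ge\Delta(x)-3tp(v)-t^2$, so $x_t^*\in A_\ve(x)$ when $t$ is small enough. Consequently,
$$
\Delta(x+tv)-\Delta(x)\le\ell(x_t^*,x+tv)+t^2-\ell(x_t^*,x)\le\alpha t+t^2.
$$
Thus $D^+\Delta(x;v)\le\alpha$ on $U\setminus Z$, and Lemma~\ref{level} yields $\Delta^\circ(\ox;v)\le\alpha$. $\h$

\medskip
When only one dual sphere is involved, the nearby points in \eqref{L} can be eliminated. The result is a formula of the type familiar from the calculus of convex suprema; see \cite{chl} and its references.

\begin{Corollary}\label{point} In the setting of Theorem~{\rm\ref{main}}, suppose that $\ox\notin Z$ or that $F$ is symmetric. Let
$$
L_0(\ox):=\bigcap_{\ve>0}\cl^*\big\{x^*\in S(\ox)\;\big|\;\ell(x^*,\ox)\ge\Delta(\ox)-\ve\big\}.
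$$
Then $\partial_C\Delta(\ox)=\cco(L_0(\ox)\cup\{0\})$ if $\ox\in Z$ and $\inte(Z)\ne\emp$. In all the other cases, $\partial_C\Delta(\ox)=\cco L_0(\ox)$.
\end{Corollary}
{\bf Proof.} For any $x\notin Z$ and $x^*\in A_\ve(x)$, we deduce from \eqref{lip} and \eqref{dual1} that
\begin{equation}\label{near}
|\ell(x^*,\ox)-\Delta(\ox)|\le3p(x-\ox)+\ve|\Delta(x)|.
\end{equation}
Together with Theorem~\ref{main}, this gives the inclusions ``$\subset$''. If $\ox\notin Z$, then $L_0(\ox)=\bigcap_{\ve>0}\cl^*A_\ve(\ox)\subset L(\ox)$, and we are done.

If $F$ is symmetric, then $\Delta$ is convex by \cite[Corollary~5.6]{cmnw}. Proposition~\ref{dual} shows that $\ell(x^*,\cdot)\le\Delta$ on $X$ for each $x^*\in S^+=S^-$. If also $\ell(x^*,\ox)\ge\Delta(\ox)-\ve$, then $\la x^*,x-\ox\ra\le\Delta(x)-\Delta(\ox)+\ve$ for all $x$. Hence $L_0(\ox)\subset\partial\Delta(\ox)$. Finally, if $\inte(Z)\ne\emp$, then zero is a local, and thus the global, minimum value of $\Delta$. This gives $0\in\partial\Delta(\ox)$ for $\ox\in Z$. $\h$

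\section{Subgradients and Normals to Convex Targets in Banach Spaces}\label{sec:ban}

From now on, $X$ is a Banach space, $F$ is bounded, and $\Omega$ is closed. Then $\rho$ and $\sigma_F$ are Lipschitz continuous and lie between positive multiples of the respective norms. Furthermore, $Z=\bd(\Omega)$, and this set has empty interior. In this section $\Omega$ is still convex, and we express subgradients through its normal cones.

\begin{Theorem}\label{banach} Let $\Omega$ be proper, closed, and convex, and let $F$ be bounded. Suppose that $\ox\notin\bd(\Omega)$ or that $F$ is symmetric. Denote by $K(\ox)$ the set of weak$^*$ cluster points of all sequences $\{x_k^*\}$ for which there are $w_k\in\bd(\Omega)$ with
\begin{equation}\label{K}
x_k^*\in N(w_k;\Omega)\cap S(\ox),\qquad\rho(w_k-\ox)\to|\Delta(\ox)|,\qquad\la x_k^*,\ox-w_k\ra\to\Delta(\ox).
\end{equation}
Then $\partial_C\Delta(\ox)=\cco K(\ox)$.
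\end{Theorem}
{\bf Proof.} In \eqref{K} we have $\ell(x_k^*,\ox)=\la x_k^*,\ox-w_k\ra$, so $K(\ox)\subset L_0(\ox)$. By Corollary~\ref{point}, it suffices to find, for given $x^*\in L_0(\ox)$ and $v\in X$, an element of $K(\ox)$ that agrees with $x^*$ at $v$. Choose $y_k^*\in S(\ox)$ with $\ell(y_k^*,\ox)\to\Delta(\ox)$ and $\la y_k^*,v\ra\to\la x^*,v\ra$. We claim that there are $u_k\in\Omega$ such that
$$
\rho(u_k-\ox)\to|\Delta(\ox)|\quad\mbox{and}\quad\la y_k^*,\ox-u_k\ra\to\Delta(\ox).
$$
If $\Delta(\ox)\ge0$, any minimizing sequence for $\T_\Omega(\ox)$ works, because $\ell(y_k^*,\ox)\le\la y_k^*,\ox-u_k\ra\le\rho(u_k-\ox)$. If $\Delta(\ox)=-r<0$, take $g_k\in F$ with $\la y_k^*,g_k\ra\to1$ and put $u_k:=\ox+rg_k$. Then $\rho(g_k)\to1$, and $u_k\in\Omega$ since $\Omega$ is closed.

It follows that $\delta_k:=\sigma_\Omega(y_k^*)-\la y_k^*,u_k\ra\to0$. The Br{\o}ndsted--Rockafellar theorem \cite[Theorem~3.17]{phelps}, applied to the indicator function of $\Omega$, gives $w_k\in\Omega$ and $z_k^*\in N(w_k;\Omega)$ with $\|w_k-u_k\|\le\sqrt{\delta_k}$ and $\|z_k^*-y_k^*\|\le\sqrt{\delta_k}$. For large $k$ we have $z_k^*\ne0$. So $w_k\in\bd(\Omega)$, and $z_k^*$ has a positive multiple $x_k^*\in S(\ox)$. Since $\|x_k^*-y_k^*\|\to0$ and $\{u_k\}$ is bounded, \eqref{K} holds. Any weak$^*$ cluster point of $\{x_k^*\}$ has the required property. $\h$

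\begin{Remark}{\rm At a boundary point, the two limits in \eqref{K} just say that $w_k\to\ox$. Next, let $X$ be a Hilbert space, $F=\B$, and $\ox\notin\bd(\Omega)$. Expanding the square shows that \eqref{K} implies $\|\Delta(\ox)x_k^*-(\ox-w_k)\|\to0$. If $\ox\in\inte(\Omega)$, then every sequence $w_k\in\bd(\Omega)$ with $\|w_k-\ox\|\to|\Delta(\ox)|$ occurs in \eqref{K}. Indeed, unit normals $x_k^*$ at $w_k$ exist and satisfy $-\|w_k-\ox\|\le\la x_k^*,\ox-w_k\ra\le\Delta(\ox)$ by \eqref{dual1}. If $\ox\notin\Omega$, such sequences converge to the projection of $\ox$ onto $\Omega$, which itself occurs in \eqref{K} as a constant sequence.

Thus the first line of \eqref{old} holds in Hilbert spaces if we take the closed convex hull and replace $Q_\Omega(\ox)$ by the set of weak limits of these sequences. In $\R^n$, the set $K(\ox)$ is the compact set $(\ox-Q_\Omega(\ox))/\hd(\ox;\Omega)$ or $\Sp\cap N(\ox;\Omega)$, and we recover \eqref{old}.}
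\end{Remark}

We now show that normals at nearby points are needed only on a small part of the boundary. A subset $E$ of a metric space $Y$ is {\em porous} if there are $\theta,r_0>0$ such that, for all $x\in E$ and $r\in(0,r_0]$, some $y\in Y$ satisfies $d(x,y)\le r$ and $d(y;E)\ge\theta r$. A countable union of porous sets is {\em $\sigma$-porous}. Such a set is meager, so its complement is dense if $Y$ is complete.

Suppose that $0\in\inte(\Omega)$. Let $q$ be the Minkowski gauge of $\Omega$, and let $\Omega^\circ:=\{y^*\;|\;\sigma_\Omega(y^*)\le1\}$. The set $\Omega^\circ$ is weak$^*$ compact with support function $q$, and $\bd(\Omega)=\{q=1\}$. We also have
$$
\partial q(u)=\big\{y^*\in\Omega^\circ\;\big|\;\la y^*,u\ra=q(u)\big\}\;\mbox{ for }u\in X,\qquad N(x;\Omega)=\R_+\partial q(x)\;\mbox{ for }x\in\bd(\Omega).
$$
The next lemma uses Kenderov's idea of following the least norm of a subgradient \cite{ken}, together with a porosity argument in the manner of Preiss and Zaj\'{\i}\v{c}ek \cite{pz}.

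\begin{Lemma}\label{por} Let $\Omega$ be proper, closed, and convex with $0\in\inte(\Omega)$, and let $G$ be a bounded convex neighborhood of the origin. Then for every $x$ outside a $\sigma$-porous subset of $\bd(\Omega)$ there is $m>0$ such that $\sigma_G(y_i^*)\to m$ for every net $\{y_i^*\}\subset\Omega^\circ$ with $\la y_i^*,x\ra\to1$.
\end{Lemma}
{\bf Proof.} For $x\in\bd(\Omega)$, put
$$
m(x):=\min_{y^*\in\partial q(x)}\sigma_G(y^*)>0,\qquad M(x):=\inf_{\ve>0}\sup\big\{\sigma_G(y^*)\;\big|\;y^*\in\Omega^\circ,\;\la y^*,x\ra\ge1-\ve\big\}.
$$
Consider a net as in the statement. Its weak$^*$ cluster points belong to $\partial q(x)$, and $\sigma_G$ is weak$^*$ lower semicontinuous. By compactness of $\Omega^\circ$, we get $m(x)\le\liminf\sigma_G(y_i^*)\le\limsup\sigma_G(y_i^*)\le M(x)$. It therefore suffices to prove that, for rational $0<a<b$ and $n\in\N$, the set
$$
E:=\big\{x\in\bd(\Omega)\;\big|\;\|x\|\le n,\;m(x)<a,\;M(x)>b\big\}
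$$
is porous in $\bd(\Omega)$. Choose $\lambda,R>0$ with $\Omega^\circ\subset\lambda\B^*$ and $G\subset R\B$. Let $x\in E$ and $0<t\le1/(\lambda R)$. Since $M(x)>b$, there are $y^*\in\Omega^\circ$ and $g\in G$ with $\la y^*,x\ra\ge1-(b-a)t/2$ and $\la y^*,g\ra>b$. Put $z:=x+tg$, so that $\la y^*,z\ra\ge1+(a+b)t/2$.

Let $u$ be a positive multiple of a point of $E$. Then some $u^*\in\partial q(u)$ satisfies $\sigma_G(u^*)<a$, and hence $\la u^*,z\ra\le1+at$. We obtain
$$
1+\tfrac12(a+b)t-\lambda\|u-z\|\le\la y^*,u\ra\le q(u)=\la u^*,u\ra\le1+at+\lambda\|u-z\|.
$$
Thus $\|u-z\|\ge\gamma t$, where $\gamma:=(b-a)/(4\lambda)$. Since $1\le q(z)\le1+\lambda Rt\le2$, the boundary point $y:=z/q(z)$ satisfies
$$
\|y-x\|\le\|z-q(z)x\|\le R(1+\lambda n)t\quad\mbox{and}\quad\|e-y\|=\frac{\|q(z)e-z\|}{q(z)}\ge\frac{\gamma t}{2}\;\mbox{ for all }e\in E.
$$
This proves that $E$ is porous. $\h$

\begin{Theorem}\label{generic} Let $X$ be any Banach space, let $F$ be bounded, and let $\Omega$ be proper, closed, and convex with $\inte(\Omega)\ne\emp$. Then for all boundary points $\ox$ outside a $\sigma$-porous subset of $\bd(\Omega)$ we have
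\begin{equation}\label{gen}
\partial_C\Delta^F_\Omega(\ox)=\co\big(N(\ox;\Omega)\cap(S^+\cup S^-)\big).
\end{equation}
If $F$ is symmetric, then at these points $\partial\Delta^F_\Omega(\ox)=N(\ox;\Omega)\cap S^+$.
\end{Theorem}
{\bf Proof.} After a translation, assume that $0\in\inte(\Omega)$. Let $\ox$ avoid the exceptional sets of Lemma~\ref{por} for $G=-F$ and $G=F$, and let $m^+$ and $m^-$ be the corresponding limits. Applying the lemma to constant nets gives
$$
D^\pm:=N(\ox;\Omega)\cap S^\pm=\partial q(\ox)/m^\pm.
$$
These two sets are convex and weak$^*$ compact, so $\co(D^+\cup D^-)$ is weak$^*$ compact too. By Theorem~\ref{main}, both assertions follow once we prove that $L(\ox)=D^+\cup D^-$.

{\bf Step~1:} $L(\ox)\subset D^+\cup D^-$. Fix a sign, and let $\{x_i^*\}\subset S^\pm$ be a net with $\ell(x_i^*,\ox)\to0$. The numbers $c_i:=\sigma_\Omega(x_i^*)$ are eventually finite, and they are bounded away from zero because $0\in\inte(\Omega)$. Hence $y_i^*:=x_i^*/c_i\in\Omega^\circ$ satisfies $\la y_i^*,\ox\ra=1+\ell(x_i^*,\ox)/c_i\to1$. Since $\sigma_F(\mp y_i^*)=1/c_i$, Lemma~\ref{por} gives
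\begin{equation}\label{ci}
\sigma_\Omega(x_i^*)\to1/m^\pm.
\end{equation}
All the weak$^*$ cluster points of $\{y_i^*\}$ lie in $\partial q(\ox)$, so those of $\{x_i^*\}$ lie in $D^\pm$. Estimate \eqref{near}, which needs no symmetry, and $\inte(Z)=\emp$ show that every element of $L(\ox)$ is the limit of such a net.

{\bf Step~2:} $D^+\subset L(\ox)$. Let $x^*\in D^+$ and $\ve\in(0,1)$. Choose $g\in F$ with $\la x^*,-g\ra\ge1-\ve$. For every $t>0$, Proposition~\ref{dual} gives
$$
0<(1-\ve)t\le\ell(x^*,\ox-tg)\le\T_\Omega(\ox-tg)\le t.
$$
Thus $x^*\in A_\ve(\ox-tg)$ for all $t>0$, and so $x^*\in L(\ox)$.

{\bf Step~3:} $D^-\subset L(\ox)$. For $t\in(0,1)$, the point $x_t:=(1-t)\ox$ lies in $\inte(\Omega)$. By \eqref{dual1}, we can choose $x_t^*\in A_t(x_t)$. It follows from \eqref{near} that $\ell(x_t^*,\ox)\to0$ as $t\dn0$, so $\sigma_\Omega(x_t^*)\to1/m^-$ by \eqref{ci}. Since $\la x_t^*,\ox\ra\le\sigma_\Omega(x_t^*)$, we have $(1+t)\Delta(x_t)\le\ell(x_t^*,x_t)\le-t\sigma_\Omega(x_t^*)$. Therefore every $x^*\in D^-$ satisfies
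$$
-\frac{t}{m^-}=\ell(x^*,x_t)\le\Delta(x_t)\le-\frac{t\,\sigma_\Omega(x_t^*)}{1+t}.
$$
Hence $\ell(x^*,x_t)/\Delta(x_t)\to1$. For each $\ve>0$ this gives $x^*\in A_\ve(x_t)$ when $t$ is small, and so $x^*\in L(\ox)$. $\h$

\medskip
The interiority assumption cannot be dropped. The set $\Omega=\{x\in\ell_2\;|\;x_k\le1/k\mbox{ for all }k\}$ from \cite[Example~6.4]{cmnw} coincides with its boundary. Its normal cone is $\{0\}$ on the residual subset where all the inequalities are strict, so the right-hand side of \eqref{gen} is empty there.

\section{Signed Minimal Time Functions with Nonconvex Targets}\label{sec:non}

In this section $\Omega$ is an arbitrary proper closed set, and $\Omega':=\overline{\Omega^c}$. Away from $\bd(\Omega)$, the function $\Delta$ agrees locally with $\T_\Omega$ or $-\T_{\Omega'}$, whose subgradients are studied in \cite{mn}. We therefore consider boundary points.

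The {\em Fr\'echet subdifferential} $\widehat\partial f(x)$ consists of all $x^*$ with $f(y)\ge f(x)+\la x^*,y-x\ra-o(\|y-x\|)$. The {\em Fr\'echet normal cone} $\hN(w;\Theta)$ at $w\in\Theta$ consists of all $x^*$ with $\la x^*,u-w\ra\le o(\|u-w\|)$ for $u\in\Theta$. Denote by $\mathcal N(\ox;\Theta)$ the set of weak$^*$ cluster points of all sequences
$$
x_k^*\in\hN(w_k;\Theta)\cap S^+\;\mbox{ with }\;w_k\in\Theta\;\mbox{ and }\;w_k\to\ox.
$$
Note that the normals are normalized before passing to the limit.

A Banach space is {\em Asplund} if each of its separable subspaces has a separable dual. We need three known facts.
\begin{enumerate}
\item[\bf(A1)] If $X$ is Asplund and $f$ is Lipschitz continuous, then $\partial_Cf(x)$ is the weak$^*$ closed convex hull of the weak$^*$ limits of sequences $y_k^*\in\widehat\partial f(y_k)$ with $y_k\to x$; see \cite[Theorems~2.34 and 3.57]{m-book}.
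\item[\bf(A2)] Let $X$ be Asplund, let $\Theta$ be closed, and let $\la y^*,w-w_0\ra\le\ve\|w-w_0\|$ for all $w\in\Theta$ near $w_0\in\Theta$. Then for each $\gamma>0$ there are $w\in\Theta$ and $x^*\in\hN(w;\Theta)$ with $\|w-w_0\|\le\gamma$ and $\|x^*-y^*\|\le\ve+\gamma$. This is a case of the fuzzy sum rule \cite[Theorem~2.33]{m-book}.
\item[\bf(A3)] A Banach space that is not Asplund has an equivalent norm that is nowhere Fr\'echet differentiable; see \cite[Section~I.5]{dgz}.
\end{enumerate}

The first lemma shows that normalized normals are generalized gradients, whatever the function does inside the set.

\begin{Lemma}\label{lower} Let $\Theta$ be nonempty and closed, and let $f$ be Lipschitz continuous with $\max\{f,0\}=\T_\Theta$. Then $\mathcal N(\ox;\Theta)\subset\partial_Cf(\ox)$ for every $\ox\in\Theta$.
\end{Lemma}
{\bf Proof.} By upper semicontinuity of $f^\circ(\cdot;v)$, it suffices to show that each $x^*\in\hN(w;\Theta)\cap S^+$ lies in $\partial_Cf(w)$. The infimum defining $\T_\Theta(x)$ may be restricted to those $u\in\Theta$ with $\rho(u-x)\le\rho(w-x)$. For such $u$, the norm $\|u-w\|$ is at most a fixed multiple of $\|x-w\|$. Since $\rho(u-x)\ge\la x^*,x-w\ra-\la x^*,u-w\ra$, we get
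$$
\T_\Theta(x)\ge\la x^*,x-w\ra-o(\|x-w\|).
$$
Fix $v\in X$, $\mu>2|\la x^*,v\ra|$, and $\delta\in(0,1/2)$. Choose $g\in F$ with $\la x^*,-g\ra\ge1-\delta$, and put $x_t:=w-t\mu g$. Then $f(x_t)\le\T_\Theta(x_t)\le t\mu$. For small $t>0$ we also have
$$
\T_\Theta(x_t+tv)\ge t\big(\mu(1-\delta)+\la x^*,v\ra\big)-o(t)>0,
$$
and hence $f(x_t+tv)=\T_\Theta(x_t+tv)$. Therefore $f^\circ(w;v)\ge\la x^*,v\ra-\mu\delta$, and it remains to let $\delta\dn0$. $\h$

\medskip
The second lemma follows a known variational argument for unsigned functions; cf.\ \cite[Subsection~1.3.3]{m-book} and \cite{mn}. We include the proof of the form used below.

\begin{Lemma}\label{upper} Let $X$ be Asplund, let $\Theta$ be nonempty and closed, and let $y^*\in\widehat\partial\T_\Theta(y)$ with $y\notin\Theta$. Then $y^*\in S^+$. Moreover, for every $\ve>0$ there are $w\in\Theta$ and $x^*\in\hN(w;\Theta)$ with $\rho(w-y)\le2\T_\Theta(y)$ and $\|x^*-y^*\|\le3\ve$.
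\end{Lemma}
{\bf Proof.} Put $r:=\T_\Theta(y)>0$. Since $\T_\Theta(y-tg)\le r+t$ for $g\in F$ and $t>0$, we have $\sigma_F(-y^*)\le1$. For $t\in(0,r)$, take $u_t\in\Theta$ with $\rho(u_t-y)<r+t^2$ and put $g_t:=(u_t-y)/\rho(u_t-y)$. The vectors $g_t$ are bounded, and $\T_\Theta(y+tg_t)<r-t+t^2$. Thus $\limsup_{t\dn0}\la y^*,g_t\ra\le-1$. As $\rho(g_t)=1$, this gives $y^*\in S^+$.

Choose $\eta>0$ so small that
$$
\T_\Theta(y+z)\ge r+\la y^*,z\ra-\ve\|z\|\;\mbox{ and }\;\rho(z)+\ve\eta/2\le r\;\mbox{ whenever }\;\|z\|\le\eta.
$$
Take $u\in\Theta$ with $\rho(u-y)<r+\ve\eta/2$. For $w\in\Theta\cap(u+\eta\B)$ we have $\T_\Theta(y+w-u)\le\rho(u-y)$, and therefore
$$
\psi(w):=\ve\|w-u\|-\la y^*,w-u\ra>\psi(u)-\ve\eta/2.
$$
Ekeland's variational principle gives a point $w_0$ with $\|w_0-u\|\le\eta/2$ that minimizes $\psi+\ve\|\cdot-w_0\|$ over $\Theta\cap(u+\eta\B)$. Hence $\la y^*,w-w_0\ra\le2\ve\|w-w_0\|$ for $w\in\Theta$ near $w_0$. Now (A2) with $\gamma:=\min\{\ve,\eta/2\}$ provides $w$ and $x^*$. Since $\|w-u\|\le\eta$, we have $\rho(w-y)\le\rho(u-y)+\rho(w-u)\le2r$. $\h$

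\begin{Theorem}\label{asplund} Let $X$ be a Banach space, and let $F$ be a bounded convex set with $0\in\inte(F)$. The following are equivalent:
\begin{enumerate}
\item[\bf(i)] $X$ is an Asplund space.
\item[\bf(ii)] For every proper closed set $\Omega\subset X$ and every $\ox\in\bd(\Omega)$, we have
\begin{equation}\label{non}
\partial_C\Delta^F_\Omega(\ox)=\cco\Big(\mathcal N(\ox;\Omega)\cup\big(-\mathcal N(\ox;\Omega')\big)\Big).
\end{equation}
\end{enumerate}
\end{Theorem}
{\bf Proof.} {\bf Step~1:} (i)$\Longrightarrow$(ii). Lemma~\ref{lower}, applied to $(\Omega,\Delta)$ and to $(\Omega',-\Delta)$, gives ``$\supset$'' in \eqref{non}. For the opposite inclusion, let $v\in X$ and $\alpha\in\R$ satisfy $\la x^*,v\ra<\alpha$ on the union in \eqref{non}. We must show that $\Delta^\circ(\ox;v)\le\alpha$. There is $\delta>0$ such that
\begin{align*}
\la x^*,v\ra&\le\alpha\,\sigma_F(-x^*)\;\mbox{ for all }\;w\in\Omega\cap(\ox+\delta\B),\;x^*\in\hN(w;\Omega),\\
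\la-x^*,v\ra&\le\alpha\,\sigma_F(-x^*)\;\mbox{ for all }\;w\in\Omega'\cap(\ox+\delta\B),\;x^*\in\hN(w;\Omega').
\end{align*}
Indeed, otherwise we could normalize a sequence of violating normals at points $w_k\to\ox$, and its weak$^*$ cluster point would contradict the choice of $\alpha$.

Let $U$ be an open ball centered at $\ox$ and so small that $y\in U$ and $\rho(w-y)\le2|\Delta(y)|$ imply $\|w-\ox\|\le\delta$. Letting $\ve\dn0$ in Lemma~\ref{upper}, we get $\la y^*,v\ra\le\alpha$ whenever $y\in U\setminus\Omega$ and $y^*\in\widehat\partial\T_\Omega(y)$. Since $\Delta=\T_\Omega$ on the open set $U\setminus\Omega$, fact (A1) shows that $\Delta^\circ(\cdot;v)\le\alpha$ there. In the same way, $\la-y^*,v\ra\le\alpha$ whenever $y\in U\setminus\Omega'$ and $y^*\in\widehat\partial\T_{\Omega'}(y)$. On the open set $U\setminus\Omega'$ we have $\partial_C\Delta=-\partial_C\T_{\Omega'}$, so $\Delta^\circ(\cdot;v)\le\alpha$ there as well. Thus $D^+\Delta(\cdot;v)\le\alpha$ on $U\setminus\bd(\Omega)$. The set $\bd(\Omega)$ has empty interior, and Lemma~\ref{level} yields $\Delta^\circ(\ox;v)\le\alpha$.

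{\bf Step~2:} (ii)$\Longrightarrow$(i). Suppose that $X$ is not Asplund. Take the norm $|\cdot|$ from (A3), let $\Omega:=\{x\;|\;|x|=1\}$, and fix $\ox\in\Omega$. Then $\Omega'=X$, so $\mathcal N(\ox;\Omega')=\emp$. Also $\Delta=\T_\Omega$ attains its minimum at $\ox$, and hence $0\in\partial_C\Delta(\ox)$.

Let $w\in\Omega$, $x^*\in\hN(w;\Omega)\cap S^+$, and $c:=\la x^*,w\ra$. The map $y\mapsto y/|y|$ is Lipschitz continuous near $w$. Testing the normal $x^*$ at the points $y/|y|$ and multiplying by $|y|$ gives
$$
\la x^*,y-w\ra\le c\big(|y|-|w|\big)+o(\|y-w\|)\;\mbox{ as }\;y\to w.
$$
If $c=0$, then $x^*=0$, which is impossible. If $c<0$, then $|y|-|w|\le\la x^*/c,y-w\ra+o(\|y-w\|)$. Together with the subgradient inequality, this makes $|\cdot|$ Fr\'echet differentiable at $w$, which is impossible too. Hence $c>0$, and by convexity $x^*/c$ is a subgradient of $|\cdot|$ at $w$. Therefore $c$ is the norm of $x^*$ dual to $|\cdot|$, and this norm is bounded below on $S^+$ by some $\gamma>0$. Passing to cluster points gives $\la x^*,\ox\ra\ge\gamma$ for all $x^*\in\mathcal N(\ox;\Omega)$. Thus the right-hand side of \eqref{non} does not contain the origin, and (ii) fails. $\h$

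\medskip
In $\R^n$ we have $\mathcal N(\ox;\Theta)=N_M(\ox;\Theta)\cap S^+$, where $N_M$ is the limiting normal cone. Hence \eqref{non} becomes
\begin{equation}\label{fin}
\partial_C\Delta^F_\Omega(\ox)=\co\Big(\big(N_M(\ox;\Omega)\cap S^+\big)\cup\big((-N_M(\ox;\Omega'))\cap S^-\big)\Big).
\end{equation}
For the Euclidean ball, a description of this kind goes back, to our knowledge, to Cornet and Czarnecki \cite{cc}, and we claim no novelty in that case. For nonsymmetric dynamics, the normals to the complement matter even when the target is convex.

\begin{Example}{\rm Let $\Omega:=-\R^2_+$, $\ox:=0$, and $F:=\co(\B\cup\{(-1,-1)\})$. For $a\in\R^2_+=N(0;\Omega)$ we have $\sigma_F(-a)=a_1+a_2$ and $\sigma_F(a)=\|a\|$. Since $-N_M(0;\Omega')=\R_+e_1\cup\R_+e_2$, formula \eqref{fin} shows that $\partial_C\Delta(0)$ is the segment $[e_1,e_2]$. It does not contain the circular arc $N(0;\Omega)\cap S^-$. Thus \eqref{gen} can fail at some points already in $\R^2$. The example also shows that the relative error in $A_\ve(x)$ cannot be replaced by an absolute one, since the whole arc would then belong to $L(0)$.}
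\end{Example}

\section{Subgradient Sets of Signed Distance Functions}\label{sec:dist}

We return to closed convex targets and take $F=\B$, so that $\Delta=\hd(\cdot;\Omega)$. In finite dimensions, each subdifferential of $\hd$ is the convex hull of a set of unit vectors. This section determines what replaces this property in infinite dimensions. Call a set $C\subset\B^*$ {\em saturated} if $x^*/\|x^*\|\in C$ for every nonzero $x^*\in C$.

\begin{Lemma}\label{constr} Let $\{x_k^*\}\subset\Sp$, and let $C$ be the weak$^*$ closed convex hull of the weak$^*$ cluster points of this sequence. For $r\ge0$, put
$$
\Omega_r:=\big\{x\in X\;\big|\;\la x_k^*,x\ra\le r+1/k\;\mbox{ for all }\;k\in\N\big\}.
$$
\begin{enumerate}
\item[\bf(i)] If $r>0$, then $0\in\inte(\Omega_r)$ and $\partial\hd(0;\Omega_r)=C$.
\item[\bf(ii)] If $C$ is saturated and $0\notin C$, then $\inte(\Omega_0)\ne\emp$, $0\in\bd(\Omega_0)$, $N(0;\Omega_0)=\R_+C$, and $\partial\hd(0;\Omega_0)=C$.
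\end{enumerate}
\end{Lemma}
{\bf Proof.} Let $\ph(x):=\sup_k(\la x_k^*,x\ra-1/k)$, and note that $\sigma_C(v)=\limsup_k\la x_k^*,v\ra$. Clearly $\ph(0)=0$ and $\ph(tv)\ge t\sigma_C(v)$ for $t>0$. Given $\ve>0$, we have $\la x_k^*,v\ra\le\sigma_C(v)+\ve$ for all but finitely many $k$. The remaining terms in $\ph$ are negative at the origin, so $\ph(tv)\le t(\sigma_C(v)+\ve)$ for small $t>0$. Thus $\ph'(0;\cdot)=\sigma_C$ and $\partial\ph(0)=C$.

The complement of $\Omega_r$ is a union of half-spaces, and the distance from $x\in\Omega_r$ to the $k$th of them is $r+1/k-\la x_k^*,x\ra$. Hence $\hd(\cdot;\Omega_r)=\ph-r$ on $\Omega_r$. This proves (i) and shows that $0\in\bd(\Omega_0)$.

In case (ii) we have $0\notin\partial\ph(0)$, so $\ph$ takes negative values. Thus $\inte(\Omega_0)\ne\emp$, and the formula for normals to a sublevel set under the Slater condition gives $N(0;\Omega_0)=\R_+C$. Since $\hd(\cdot;\Omega_0)\ge\ph$ with equality at the origin, we get $C\subset\partial\hd(0;\Omega_0)$.

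Conversely, let $x^*\in\partial\hd(0;\Omega_0)$ and $v\in X$. If $\sigma_C(v)<0$, then $tv\in\Omega_0$ for small $t>0$, and so $\la x^*,v\ra\le\ph'(0;v)=\sigma_C(v)$. Suppose that $\sigma_C(v)\ge0$. Since $x^*\in N(0;\Omega_0)\cap\B^*$ and $C$ is saturated, we have $x^*\in\|x^*\|C$. Thus $\la x^*,v\ra\le\|x^*\|\sigma_C(v)\le\sigma_C(v)$. Therefore $x^*\in C$. $\h$

\medskip
By Theorem~\ref{banach}, every subdifferential of $\hd(\cdot;\Omega)$ is a nonempty, convex, and weak$^*$ compact subset of $\B^*$. The next theorem is the converse.

\begin{Theorem}\label{inverse} Let $X$ be a separable infinite-dimensional Banach space, and let $C\subset\B^*$ be nonempty, convex, and weak$^*$ compact.
\begin{enumerate}
\item[\bf(i)] There are a proper closed convex set $\Omega$ and a point $\ox\in\inte(\Omega)$ with $\partial\hd(\ox;\Omega)=C$.
\item[\bf(ii)] There are a proper closed convex set $\Omega$ and a point $\ox\in\bd(\Omega)$ with $\partial\hd(\ox;\Omega)=C$ if and only if $C$ is saturated.
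\end{enumerate}
\end{Theorem}
{\bf Proof.} The weak$^*$ topology of $\B^*$ is compact and metrizable, and $\Sp$ is dense in it. Take a sequence $\{c_k^*\}\subset C$ each of whose tails is dense in $C$. Choose $x_k^*\in\Sp$ within $1/k$ of $c_k^*$ in a metric for this topology. The set of cluster points of $\{x_k^*\}$ is then exactly $C$. Lemma~\ref{constr} gives (i), as well as the sufficiency in (ii) when $0\notin C$.

Let $C$ be saturated with $0\in C$. Then $(\R_+C)\cap\B^*=C$, so the convex cone $\R_+C$ is weak$^*$ closed by the Krein--\v{S}mulian theorem. Hence it is the polar of the cone $H:=\{v\;|\;\sigma_C(v)\le0\}$. Take a dense sequence $\{v_k\}$ in $H\cap\B$, and let $\Omega$ be the closed convex hull of $\{v_k/k\;|\;k\in\N\}$. This set contains the origin, and $N(0;\Omega)=\R_+C$. It is compact, so it has empty interior and $\hd(\cdot;\Omega)=d(\cdot;\Omega)$. Therefore $\partial\hd(0;\Omega)=N(0;\Omega)\cap\B^*=C$.

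To prove the necessity, let $\ox\in\bd(\Omega)$. Since $\hd(\cdot;\Omega)\le0$ on $\Omega$, each subgradient at $\ox$ belongs to $N(\ox;\Omega)$. Theorem~\ref{banach} gives $\Sp\cap N(\ox;\Omega)\subset\partial\hd(\ox;\Omega)$. Thus $\partial\hd(\ox;\Omega)$ is saturated. $\h$

\medskip
The same construction shows that neither interior points nor a closure operation can restore the boundary formula in \eqref{old} at every point.

\begin{Corollary}\label{findim} A Banach space $X$ is finite-dimensional if and only if $\partial\hd(\ox;\Omega)=\cco(\Sp\cap N(\ox;\Omega))$ for every proper closed convex set $\Omega$ with nonempty interior and every $\ox\in\bd(\Omega)$.
\end{Corollary}
{\bf Proof.} In finite dimensions, $K(\ox)=\Sp\cap N(\ox;\Omega)$ and Theorem~\ref{banach} applies. If $X$ is infinite-dimensional, the Josefson--Nissenzweig theorem \cite[Chapter~XII]{diestel} gives a weak$^*$ null sequence $\{y_k^*\}\subset\Sp$. Fix $e^*\in\Sp$, and choose $t_k\in[0,3/2]$ with $e^*/2+t_ky_k^*\in\Sp$. Interlacing these functionals with the constant sequence $e^*$ produces the saturated segment $C=[e^*/2,e^*]$ in Lemma~\ref{constr}. Thus $\partial\hd(0;\Omega_0)=[e^*/2,e^*]$, while $\Sp\cap N(0;\Omega_0)=\{e^*\}$. $\h$

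\medskip
Our last example shows that the exceptional set in Theorem~\ref{generic} may be large in the sense of measure.

\begin{Example}{\rm Fix a nondegenerate Gaussian measure on $\ell_2$. Matou\v{s}ek and Matou\v{s}kov\'a \cite{mm} constructed an equivalent norm $q$ on $\ell_2$ that is almost nowhere Fr\'echet differentiable. Being Lipschitz continuous, $q$ is G\^ateaux differentiable almost everywhere \cite[Chapter~6]{bl}. Let $\Omega:=\{q\le1\}$. For almost every $x$, the norm $q$ is G\^ateaux but not Fr\'echet differentiable at $\ox:=x/q(x)$. In particular, $\Sp\cap N(\ox;\Omega)$ is a singleton.

By \v{S}mulian's criterion \cite[Section~I.1]{dgz}, there is a sequence $\{y_k^*\}\subset\Omega^\circ$ with $\la y_k^*,\ox\ra\to1$ that converges to $\nabla q(\ox)$ weakly but not in norm. Along a subsequence, $\|y_k^*\|\to\beta>\|\nabla q(\ox)\|$. Since $\ell(y_k^*/\|y_k^*\|,\ox)\to0$, Corollary~\ref{point} shows that $\nabla q(\ox)/\beta$ is a subgradient of $\hd(\cdot;\Omega)$ at $\ox$, and its norm is less than one. Hence the boundary formula in \eqref{old} fails on almost every ray from the origin, although it holds outside a $\sigma$-porous subset of $\bd(\Omega)$.}
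\end{Example}

\section{Concluding Remarks}\label{sec:concl}

We have calculated the generalized gradient of the signed minimal time function for all convex targets in LCTV spaces, and at boundary points of all closed targets in Asplund spaces. The obstruction to the Euclidean boundary formula in infinite dimensions is the loss of norm in weak$^*$ limits of unit normals. For convex sets with interior points, this loss occurs only on a $\sigma$-porous part of the boundary. Two questions are not addressed here: nonconvex targets with unbounded dynamics, and an exact formula for the limiting subdifferential of $\Delta^F_\Omega$ at boundary points.

\end{document}
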